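\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mc}{\mathcal}

\title{A Folk Theorem for Packet Forwarding with\\ Private Markov Fading and Noisy Overhearing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A wireless relay knows its own channel, which its neighbor does not, and it overhears the neighbor's forwarding decisions with errors. Existing folk theorems do not cover this combination. Those that allow a fixed level of private noise without communication keep the players exactly indifferent, and continuous private fading destroys this indifference. We determine the limit equilibrium utility region of the two-node Forward/Drop game with both kinds of private information. The channel states are independent Markov chains whose transition densities are bounded above and below. Forwarding costs are bounded, positive and nonconstant, and a cheaper transmission is no less useful to the neighbor. Misdetection errors are independent, with any fixed probability in $(0,1/2)$. The nodes observe a common lottery but have no means of communication other than their actions. We show that every interior point of the feasible and individually rational region is the utility of an exact pure-strategy equilibrium when the nodes are patient enough. For i.i.d.\ fading with atomless costs this equilibrium is strict, whereas with constant costs no strict equilibrium sustains any forwarding. In the proposed strategy, each node uses the randomness of its channel to prove to its neighbor that it has applied the reward rule correctly.
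\end{abstract}

\section{Introduction}

A node of an ad hoc network spends energy when it relays a packet, and the benefit goes to another node. The forwarder's dilemma \cite{FH} is the simplest model of this conflict. Berri, Lasaulce and Radjef \cite{BLR} added two features of radio networks to it: link qualities fluctuate and are only partially known, and a node only hears a noisy Forward/Drop signal about its neighbor. They described the feasible utilities for i.i.d.\ states and proposed a strategy based on reputation and credit. Their equilibrium analysis examines deviations that lower the forwarding probability regardless of the realized channel, and they left non-i.i.d.\ states open. The question behind their work therefore remains: how much of the feasible region can selfish, partially informed nodes sustain?

The theory of repeated games treats the two kinds of private information separately. Under private monitoring, folk theorems were obtained for small noise \cite{Pic,EV,HO}, for fixed conditionally independent noise \cite{Mat04}, and for general signals that are rich enough to identify actions \cite{Sug}. These constructions keep a player exactly indifferent between rewarding and punishing, so that he is willing to let a noisy signal decide. Their robustness has been questioned for this reason \cite{BMM,Hel}. A player with a continuously distributed private cost is almost never indifferent, and he reacts to a past signal only if it tells him something about the future. Folk theorems with strict incentives are available when monitoring is almost perfect and almost public \cite{MO}, or when the players can exchange public messages \cite{MOP}. With independent errors and no messages, Matsushima's anti-folk theorem \cite{Mat91} points in the opposite direction. For private Markov states, efficiency results rely on observed actions or public signals, with communication \cite{ET,HTV} or without it \cite{EL}. In the forwarding problem none of these is available.

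The contributions of this paper concern two nodes with binary actions and a common lottery, under assumptions (A1)--(A4) below.

\medskip\noindent
$\blacktriangleright$ We show that patient nodes sustain, in exact pure-strategy equilibria, the whole interior of the feasible and individually rational region. This includes the gain from forwarding only when the channel is good. It holds for every misdetection probability in $(0,1/2)$, and for discrete or continuous Markov states. To our knowledge, it is the first folk theorem in which both fluctuating states and the monitoring are private and the players cannot communicate.

\smallskip\noindent
$\blacktriangleright$ For i.i.d.\ states with atomless costs, the equilibria are strict. In this prisoner's dilemma, the private monitoring folk theorem thus survives continuous private payoff shocks and needs no indifference. The shocks are in fact what makes strict cooperation possible.

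\smallskip\noindent
$\blacktriangleright$ We introduce a way of enforcing a private reward rule. Each node encodes, in the timing of its transmissions, a computation of its next move. The neighbor audits one step of it and must in turn encode the computation of that audit. The amount of data to be encoded stays bounded.

\medskip
Several ingredients are borrowed: reviews with two continuation values \cite{EV,Mat04}, quotas \cite{JS,ET}, scoring one player's observation against another's \cite{KM,MRZ,Rah}, hiding a bit in a parity \cite{Wyn}, and rewarding a computation through random local checks \cite{AM}.

Sec.~\ref{sec:model} and Sec.~\ref{sec:game} define the game. Sec.~\ref{sec:region} states the main theorem and Sec.~\ref{sec:strategy} describes the strategy. An example is given in Sec.~\ref{sec:example}, and Sec.~\ref{sec:conclusion} lists open problems. Proofs are in the appendices.

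\section{System model}\label{sec:model}

We consider two neighboring nodes. If one is Node $i$, the other is Node $j$. At each stage $t=0,1,\ldots$, Node $i$ observes its local channel state $s_i(t)$ and chooses $a_i(t)\in\{0,1\}$, where $1$ means Forward and $0$ means Drop.

\begin{itemize}
\item[(A1)] The processes $s_1,s_2$ are independent stationary Markov chains on standard Borel spaces. The transition kernel of $s_i$ has a density with respect to its invariant law $\pi_i$, with values in $[\chi,1/\chi]$ for some $\chi\in(0,1)$.
\item[(A2)] The instantaneous utility of Node $i$ is
\begin{equation}\label{eq:u}
u_i=b_i(c_j)\,a_j-c_i\,a_i .
\end{equation}
The cost $c_i=c_i(s_i)$ lies in $[\underline c,\bar c]\subset(0,\infty)$ and is not $\pi_i$-almost surely constant. The benefit function $b_i$ is bounded, nonnegative and nonincreasing. It may be constant.
\item[(A3)] After each stage, Node $i$ hears $y_i(t)\in\{0,1\}$, which differs from $a_j(t)$ with probability $\epsilon\in(0,1/2)$. The errors are independent across nodes and stages and independent of the states. Node $i$ receives no other feedback.
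\item[(A4)] At the start of each stage, both nodes observe a fresh uniform variable on $[0,1]$, independent of the states and errors. We call this sequence the lottery.
\end{itemize}

\noindent\textbf{Remark 1.} The utility in \cite{BLR} is $\varphi(p_ih_ip_j'h_j'/\sigma^2)-\alpha(p_i+p_i')$, where $\varphi$ is the packet success rate, with $\varphi(0)=0$. Take local channel knowledge $s_i=(h_i,h_i')$, with gains in a compact subset of $(0,\infty)$. Suppose the radio applies the power control rules $p_i=P/h_i$ and $p_i'=a_iP(h_i')^{-\gamma}$, with $0<\gamma\le1$. The utility then has the form (\ref{eq:u}), up to a term that no strategy affects. The power rule is thus fixed here, and the strategic choice is when to forward. A common lottery is also allowed in \cite{BLR}.

\medskip\noindent\textbf{Remark 2.} Assumption (A1) covers i.i.d.\ states and finite chains with positive transition probabilities. By Doeblin's coupling, the $n$-step densities satisfy
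\begin{equation}\label{eq:mix}
|p_i^{(n)}(s,s')-1|\le\chi^{-1}(1-\chi)^{n-1}
\end{equation}
for all $s$ and almost all $s'$.

\section{Repeated game formulation of the problem}\label{sec:game}

A strategy $\sigma_i$ chooses $a_i(t)$ as a measurable, possibly randomized, function of the states of Node $i$ and the lottery up to stage $t$, and of its actions and signals before stage $t$. It is \emph{pure} if it uses no private randomization. For a discount factor $\delta\in(0,1)$, the long-term utility is
\[
U_i(\sigma_1,\sigma_2)=(1-\delta)\sum_{t\ge0}\delta^t\,\E\,u_i(t).
\]

\begin{definition}
A profile is an equilibrium if each $\sigma_i$ is a best reply to $\sigma_j$. A pure equilibrium is strict if every best reply to $\sigma_j$ almost surely produces the same actions as $\sigma_i$, for the same realization of the states, errors and lottery. The set of equilibrium utility pairs is denoted by $\mc E_\delta$.
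\end{definition}

Every finite sequence of signals has positive probability, so a node leaves the equilibrium path only through its own deviation. As usual in this situation \cite{Sek}, its behavior after such a deviation can be replaced by an optimal one without changing the outcome. Equilibria therefore do not rest on noncredible threats.

\section{Equilibrium utility region characterization}\label{sec:region}

Let $Q_i$ be the quantile function of $c_i$ under $\pi_i$, and set
\[
C_i(q)=\int_0^qQ_i(z)\,dz,\qquad B_j(q)=\int_0^qb_j(Q_i(z))\,dz .
\]
These are the cost to Node $i$ and the benefit to Node $j$ when Node $i$ forwards in the cheapest fraction $q$ of its states. The function $C_i$ is convex and $B_j$ is concave. Hence the region
\[
\mc R=\bigl\{v\in\mathbb R_+^2:\ \exists\,q\in[0,1]^2,\ \ v_i\le B_i(q_j)-C_i(q_i)\ \text{ for }i=1,2\bigr\}
\]
is convex and compact.

\begin{proposition}\label{prop:outer}
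For every $\delta$, every nonnegative utility pair produced by a strategy profile lies in $\mc R$. In particular, $\mc E_\delta\subseteq\mc R$.
\end{proposition}

(The proof is in Appendix A.) The main result is that, in the limit, incentives impose no further restriction.

\begin{theorem}\label{thm:main}
Assume (A1)--(A4), and let $\mc K$ be a compact subset of the interior of $\mc R$. There is $\delta_0<1$ such that, for every $\delta\in(\delta_0,1)$, every $v\in\mc K$ is the utility pair of a pure equilibrium. If the states are i.i.d.\ and both costs have atomless laws, this equilibrium can be taken strict.

Consequently, if $\mc R$ has nonempty interior, then $\mc E_\delta\to\mc R$ in the Hausdorff distance as $\delta\to1$.
\end{theorem}

(The proof is in Appendix B.) The limit depends neither on $\epsilon$ nor on the memory of the channels. The next statement, a version of the argument of \cite{Mat91}, shows that the strictness conclusion needs fading.

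\begin{proposition}\label{prop:nofading}
If both costs are constant and the other assumptions are kept, then in every strict equilibrium both nodes always drop, whatever $\delta$.
\end{proposition}

(The proof is in Appendix A.)

\section{Proposed equilibrium transmission strategy}\label{sec:strategy}

Fix $v$ in the interior of $\mc R$. Choose $q\in(0,1)^2$ and $\eta>0$ such that
\begin{equation}\label{eq:W}
W_i(0):=4\eta\ <\ v_i\ <\ W_i(1):=B_i(q_j)-C_i(q_i)-7\eta,\qquad i=1,2.
\end{equation}
Time is divided into rounds. In each round Node $j$ is in a \emph{mode} $x_j\in\{0,1\}$. It forwards at a rate close to $q_j$ in mode $1$ and close to zero in mode $0$, and its mode sets the continuation utility of Node $i$ to about $W_i(x_j)$. Each node is reimbursed for its average cost, so it is nearly indifferent between its own modes. A small audit then gives it a strict reason to choose the prescribed one.

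The strategy has five ingredients. Its integer parameters $g,\ell,M,r,g',J,N$ and a weight $\vartheta>0$ are fixed in Appendix B. We put $\rho=1-2\epsilon$ and $\Lambda=\log\frac{1-\epsilon}{\epsilon}$.

\paragraph{1. Windows.}
A window consists of $n$ active stages with a guard interval on each side. The nodes drop during guard intervals and ignore what they hear there. A \emph{data window} has $n=\ell$ and guards of length $g$. A \emph{control window} has $n=2$ and guards of length $g'$. Both nodes follow the same calendar.

In a window, a node sends a word $a\in\{0,1\}^n$, of weight $|a|$, and hears a word $y$. Let $\bar a=a$, except that $\overline{1^n}=0^n$. The node's \emph{record} of the window is the string $(\bar a,\bar y)$ of $2n$ bits.

To \emph{fill} a window with quota $m\in\{1,\ldots,n-1\}$ is to forward exactly $m$ times, by a rule that minimizes the expected discounted cost. We fix a deterministic rule obtained by backward induction. It uses only the node's states in the active stages of that window. Let $\mu_i(a)$ be the stationary probability that Node $i$ sends $a$ when filling with quota $|a|$.

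\paragraph{2. Writes.}
A \emph{write} consists of $r+1$ consecutive control windows. For a word of length two, let $\xi(a)=a^1-a^2\in\{-1,0,1\}$. Written bits are identified with signs, $0$ with $-1$ and $1$ with $+1$.

To write a bit $X$, a node fills the first $r$ windows with quota $1$. The lottery then draws a uniform sign $\omega$. In the last window the node sends whichever of $10$ and $01$ makes $\omega\prod\xi(a)=X$, the product being over the $r+1$ windows. For this last window we set $\mu_i(10)=\mu_i(01)=1/2$. The neighbor's \emph{reading} of the write is
\[
\widehat X=\rho^{-(r+1)}\,\omega\prod\xi(y).
\]
Given $\omega$ and the words sent, its mean is $\omega\prod\xi(a)$. If $H$ is a function of bits written by Node $i$, then $\widehat H$ denotes its multilinear extension evaluated at the readings of Node $j$.

\paragraph{3. Rounds.}
A round consists of a \emph{control phase} of $J$ writes and a \emph{data phase} of $N$ data windows. The last bit written by Node $i$ is its mode $x_i$. It fills all data windows with quota $m_i(x_i)$, where $m_i(0)=1$ and $m_i(1)=\lfloor q_i\ell\rfloor$. The data windows are split into $M$ classes of equal size.

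Let $T$ be the length of a round and $\beta=\delta^T$. Costs and benefits within a round are normalized by giving stage $t=0,\ldots,T-1$ of the round the weight $(1-\delta)\delta^t/(1-\beta)$. For stationary states and the behavior just described, we define:
\begin{itemize}
\item $K_i(x)$, the expected cost of the data phase for Node $i$ in mode $x$;
\item $P_i(x)$, the expected benefit of Node $i$ over a round when Node $j$ is in mode $x$, minus the expected cost of the control phase for Node $i$.
\end{itemize}
Because of the signs $\omega$, these numbers do not depend on the other bits written.

\paragraph{4. Reviews.}
Let $y$ be a noisy copy of $a$. The function $e_z(y)=\prod_t(\one\{y^t=z^t\}-\epsilon)/\rho$ has mean $\one\{a=z\}$. Let $A$ be a set of nonconstant words, possibly empty, or the set $\{0^n,1^n\}$. We define a test $f_A$ such that
\begin{equation}\label{eq:test}
f_A(y)=f_A(\bar y),\qquad \E[f_A(y)\mid a]=0\ \text{ if }a\in A,\qquad \E[f_A(y)\mid a]\ge1\ \text{ if }a\notin A.
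\end{equation}
To do so, start from $\sum_{z\notin A}e_z$ and add a nonnegative multiple of $e_{0^n}$ or of $e_{1^n}$ to equalize the values at $0^n$ and $1^n$. This is possible because $e_{0^n}(0^n)-e_{0^n}(1^n)=e_{1^n}(1^n)-e_{1^n}(0^n)>0$. For $A=\{0^n,1^n\}$ nothing needs to be added. The mean is exactly $1$ for nonconstant $a\notin A$.

After a round, the lottery selects one data window uniformly in each class, independently. To review Node $i$, Node $j$ computes, for $x=0,1$, the average $F_x$ of $f_{\{a:|a|=m_i(x)\}}$ over the $M$ words it heard in these windows. With $L=8(\bar c+\eta)$, let
\[
\psi_x(z)=\min\{K_i(x)+2\eta,\ (K_i(x)+\eta-Lz)^+\},\qquad
R_i=\sum_{x=0}^1\bigl(\psi_x(F_x)+\zeta_xF_{1-x}\bigr).
\]
Here $\zeta_x$ is $K_i(x)+\eta$ minus the mean of $\psi_0(F_0)+\psi_1(F_1)$ when all words sent have weight $m_i(x)$. This mean does not depend on which such words are sent, since the two tests are invariant under permutations of the stages.

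\paragraph{5. Audits.}
Writes are of two kinds, and their layout is determined by the lottery.

A \emph{gate} prescribes a given Boolean function of at most two bits written earlier in the round by the same node. If write $w$ is a gate, let $H_{i,w}=0$ if the bits of Node $i$ satisfy it, and $H_{i,w}=-1$ otherwise.

A \emph{testimony} is a group of $2n$ writes in which each node copies its record of one window of the previous round. Let $(z_i^{\rm s},z_i^{\rm h})$ be the words that Node $i$ claims to have sent and heard. For each write $w$ of this testimony, let
\begin{equation}\label{eq:H}
H_{i,w}=-f_{\{a:\,\bar a=z_i^{\rm s}\}}(z_j^{\rm h})+S_j(z_i^{\rm h},z_j^{\rm s}).
\end{equation}
The score is $S_j(z,a)=S_j^\circ(z,a)-\E[S_j^\circ(\bar y,a)\mid a]-\one\{z=1^n\}$, where
\[
S_j^\circ(z,a)=-\frac1{\mu_j(a)}\sum_{a'\sim a}e^{\Lambda\langle z,\,a'-a\rangle}.
\]
Here $a'\sim a$ means that $a'$ is obtained from $a$ by exchanging a one and a zero. We put $S_j^\circ=0$ if $|a|$ is not a weight that the strategy of Node $j$ uses in that type of window. In all cases,
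\begin{equation}\label{eq:center}
\E[S_j(\bar y,\bar a)\mid a]=0 .
\end{equation}

\paragraph{Proposed transmission strategy.}
In round $0$, every write of Node $i$ is a constant gate equal to its initial mode $x_i^0$. At the start of round $k+1$, the lottery independently selects the $M$ data windows of round $k$ to be reviewed, a uniform index $w\in\{1,\ldots,J\}$, and two uniform numbers $V_1,V_2\in[0,1]$. From round $k$, Node $j$ computes the credit
\begin{equation}\label{eq:tau}
\tau_i^k=W_i(x_j^k)-P_i(x_j^k)-\eta+R_i+\vartheta\bigl(\widehat H_{i,w}-\widehat{F_{x_i}}\bigr),
\end{equation}
where $F_{x_i}$ is viewed as a function of the mode written by Node $i$. Its next mode is
\begin{equation}\label{eq:mode}
x_j^{k+1}=\one\{V_j<x_j^k+\theta_i\tau_i^k\},\qquad
\theta_i=\frac{1-\beta}{\beta\,(W_i(1)-W_i(0))}.
\end{equation}

Call a window of round $k$ \emph{sampled} if it is reviewed, belongs to the last write, or belongs to a write on which $H_{1,w}$ or $H_{2,w}$ depends. Given the lottery, (\ref{eq:mode}) is a Boolean function of the node's records of the sampled windows. Its own earlier bits are recovered from these records as $\omega\prod\xi(\bar a)$, a zero being read as $+1$. In round $k+1$ each node does the following.
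\begin{enumerate}
\item It writes a testimony for each sampled window.
\item It writes the gates of a fixed circuit that computes its mode (\ref{eq:mode}) from its testimony bits. The circuit is padded so that the mode is write number $J$.
\item It fills the data windows according to this mode.
\end{enumerate}

For $\ell\ge3$, the two audits together involve at most $2\ell$ writes. The number of testimony bits is therefore at most
\begin{equation}\label{eq:size}
2\ell M+4(2\ell+1)(r+1).
\end{equation}
This bound does not involve $J$. We can thus choose $J$ large enough to accommodate a circuit for any Boolean function of that many bits, and the definition is not circular.

\begin{proposition}\label{prop:eq}
Assume (A1)--(A4). For suitable parameters and all $\delta$ close enough to $1$, the proposed profile is an equilibrium for each $x^0\in\{0,1\}^2$, with $U_i=W_i(x_j^0)$. It is strict if the states are i.i.d.\ and the costs are atomless.
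\end{proposition}

(The proof is in Appendix B.)

\medskip\noindent\textbf{\emph{Comment 1.}} Fading makes the timing of transmissions unpredictable. What a node hears is then informative about what its neighbor will testify, which makes it worth reporting truthfully. Fading also hides the testimony. A reading is unbiased but very noisy, so it can be used to provide incentives but not to copy the neighbor's answer.

\medskip\noindent\textbf{\emph{Comment 2.}} The means of the reviews and audits do not depend on where a complying node places its transmissions within a quota. This choice is guided by energy alone, and it is the source of the opportunistic gain.

\medskip\noindent\textbf{\emph{Comment 3.}} The length of the control phase does not depend on $\delta$, so its share of the time vanishes as $\delta\to1$. The constants are large, and the strategy is not meant as a practical protocol.

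\section{Performance analysis on an example}\label{sec:example}

Let the costs be i.i.d.\ and uniform on $[1,3]$, and let $b_1=b_2=2$. Then $C_i(q)=q+q^2$ and $B_i(q)=2q$. Strategies that ignore the channels give a sum-utility of zero, since the mean cost equals the benefit. The best sum-utility is $\max_q\sum_i(q_i-q_i^2)=1/2$, reached when each node forwards exactly when its cost is below $2$.

By Theorem~\ref{thm:main}, every point of $(0,1/4)^2$ is a strict equilibrium utility of sufficiently patient nodes, even if $49\%$ of the decisions are misheard. If instead both costs are frozen at their most favorable value $1$, Proposition~\ref{prop:nofading} leaves $(0,0)$ as the only strict equilibrium utility.

\section{Conclusion}\label{sec:conclusion}

Under (A1)--(A4), private channel states and private monitoring errors cost patient nodes nothing in the limit, provided $\mc R$ has nonempty interior. No indifference is needed to achieve this. The proof uses binary actions, utilities that are additive in the two actions, and the common lottery, and we do not know whether these can be dispensed with. The order of limits also matters: the fading law is fixed before $\delta$ tends to one, and nothing is claimed for shocks that vanish at a fixed $\delta$. Strategic power levels, states correlated across nodes, and controlled states such as battery levels remain open.

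\section*{Appendix A: Proofs of Propositions \ref{prop:outer} and \ref{prop:nofading}}

\begin{proof}[Proof of Proposition \ref{prop:outer}]
Let $q_i(t)=\E a_i(t)$. The state $s_i(t)$ has law $\pi_i$. Among all ways of forwarding with probability $q_i(t)$, using the cheapest states minimizes the cost and, as $b_j$ is nonincreasing, maximizes the benefit. Hence $\E u_i(t)\le B_i(q_j(t))-C_i(q_i(t))$. Jensen's inequality gives $U_i\le B_i(q_j)-C_i(q_i)$ with $q_i=(1-\delta)\sum_t\delta^tq_i(t)$. At an equilibrium $U_i\ge0$, since a node can always drop.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:nofading}]
We show by induction that all actions are almost surely functions of the lottery. Suppose this holds before stage $t$. Given the lottery, the state path of Node $i$ and its signals before $t$ are then independent of the states and errors of Node $j$ and of all later errors. Let Node $i$ feed its strategy with a conditionally independent copy of these data. The joint law of the actions is unchanged. Since costs and benefits are constant, this is a best reply. By strictness, $a_i(t)$ almost surely equals a conditionally independent copy of itself, so it is a function of the lottery.

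Every finite sequence of signals has positive probability. The actions of Node $j$ therefore remain the same functions of the lottery when Node $i$ deviates, and the best reply of Node $i$ is to drop always.
\end{proof}

\section*{Appendix B: Proofs of Proposition \ref{prop:eq} and Theorem \ref{thm:main}}

The parameters are chosen in the order $\beta_0,g,\ell,M,r,g',J,\vartheta$, independently of $\delta$, with $\beta_0\in(1/2,1)$. Then $N$ is the largest multiple of $M$ for which $\beta\ge\beta_0$. As $\delta\to1$, we have $N\to\infty$ and $\beta\to\beta_0$. Each data window has normalized weight at most $2/N$, and the control phase has weight $O(1/N)$. The letter $C$ denotes constants that depend neither on $\delta$ nor on the strategies.

\subsection*{B.1 Choice of the parameters}

Let $\bar b$ bound $b_1$ and $b_2$, and put $\bar\tau=2\bar b+3\bar c+7\eta$. Choose $\beta_0$ so that $\theta_i\bar\tau\le1$ for $\beta\ge\beta_0$. Let $\iota(n)$ be the right side of (\ref{eq:mix}). Choose $g$ so that $\iota(g)<1$ and
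\begin{equation}\label{eq:g}
\Bigl(\frac{1+\iota(g)}{1-\iota(g)}\Bigr)^2\le e^{\Lambda/4}.
\end{equation}

\begin{lemma}\label{lem:fill}
(a) For fixed $1\le m<n$, the probabilities $\mu_i(a)$, $|a|=m$, are bounded away from zero as $\delta\to1$.

(b) With quota $\lfloor q_i\ell\rfloor$, the expected undiscounted cost and benefit per active stage are arbitrarily close to $C_i(q_i)$ and $B_j(q_i)$, if $\ell$ is large and then $\delta$ is close to $1$.
\end{lemma}

\begin{proof}
(a) Let $c_-<c_+$ be the essential infimum and supremum of $c_i$. From any state, by (A1), the next $n$ costs all exceed $(c_-+c_+)/2$ with probability bounded away from zero. The same holds for all of them being below this value. So for some $d>0$, their minimum has conditional mean at least $c_-+2d$, and their maximum has conditional mean at most $c_+-2d$.

Consider a stage at which the quota allows both actions. Suppose the current cost is below $c_-+d$ and $\delta^n(c_-+2d)>c_-+d$. Any plan that drops is then improved by forwarding now and omitting its next transmission. If the cost is above $c_+-d$, any plan that forwards is improved by dropping now and forwarding at its next drop. Both sets of states have positive $\pi_i$-measure, and (A1) gives the claim.

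(b) Let $f^*(c)$ be the threshold rule with rate $q_i$ and threshold $c^*$, randomized at $c^*$ if necessary. Follow it until the quota forces the remaining actions. By the ergodic theorem this alters $o(\ell)$ actions on average. So the optimal rule costs at most $C_i(q_i)+o(1)$ per stage.

Let $f(c)$ be the probability that the optimal rule forwards given cost $c$, averaged over the active stages. Integrating against the law of the cost, we have $\int(f-f^*)=o(1)$ and
\[
\int|c-c^*|\,|f-f^*|=\int(c-c^*)(f-f^*)\le o(1).
\]
The second relation controls $|f-f^*|$ away from $c^*$, and the first then controls it at $c^*$. Hence $\int|f-f^*|\to0$, which proves both claims.
\end{proof}

We can therefore fix $\ell$, with $2\le m_i(1)<\ell$, such that for $\delta$ close to $1$
\begin{equation}\label{eq:approx}
P_i(0)\le\eta,\qquad K_i(0)\le\eta,\qquad P_i(1)-K_i(1)\ge B_i(q_j)-C_i(q_i)-\eta .
\end{equation}

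For arbitrary data words sent by Node $i$ in a round, let $\phi_x$ be the fraction whose weight is not $m_i(x)$. Note that $\phi_0+\phi_1\ge1$. Let $\bar R$ be the mean of $R_i$ given these words.

\begin{lemma}\label{lem:review}
For $M$ large enough, independently of $\delta$:
\begin{itemize}
\item[(a)] $-\eta\le R_i\le K_i(0)+K_i(1)+5\eta$;
\item[(b)] $|\bar R-K_i(x)-\eta|\le C\phi_x$ for $x=0,1$;
\item[(c)] $\bar R\le\max\{K_i(0)+\eta-L\phi_0/2,\ \ K_i(1)+\eta-L\phi_1/2,\ \ \eta/2\}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\bar f\ge1$ bound the two tests in absolute value. Given the words sent, the $M$ reviewed words are independent. So $F_x$ has variance at most $\bar f^2/M$ and mean in $[\phi_x,\bar f\phi_x]$. The function $\psi_x$ is nonincreasing and $L$-Lipschitz. It is affine with slope $-L$ on $[-\eta/L,\eta/L]$ and vanishes on $[1/8,\infty)$.

If $\phi_x=0$, then $F_x$ has mean $0$ and $F_{1-x}$ has mean $1$. Hence $\zeta_x=O(M^{-1/2})$, which gives (a), and $\bar R=K_i(x)+\eta$ exactly. In general, a word of another weight is reviewed with probability at most $M\phi_x$, which gives (b).

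For (c), let $\phi_*=\eta/(2L\bar f)$. Suppose first that $\phi_0,\phi_1\ge\phi_*$. We have $\bar R\le\psi_0(\phi_0)+\psi_1(\phi_1)+O(M^{-1/2})$, and one of the first two terms vanishes. The claim follows once the error is below $\min\{L\phi_*/2,\eta/2\}$.

Suppose now that $\phi_x<\phi_*$. Replace the offending words by words of weight $m_i(x)$, one class at a time. Throughout, the mean of $F_x$ is in $[0,\eta/(2L)]$ and that of $F_{1-x}$ is at least $1/2$. Consider the step for a class with offending fraction $\phi'$. Except with probability $O(1/M)$, the other $M-1$ samples place $F_x$ in $[-\eta/L,\eta/L]$ and $F_{1-x}$ above $1/8$, whatever the sample from this class. In all cases one sample changes $R_i$ by $O(1/M)$. By (\ref{eq:test}), the step raises $\bar R$ by at least $(L-o(1))\phi'/M$, where $o(1)$ refers to $M\to\infty$. Summing over the classes gives $\bar R\le K_i(x)+\eta-L\phi_x/2$.
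\end{proof}

The parameters $r$ and $g'$ are fixed in B.2, and $J$ is then given by (\ref{eq:size}). By Lemma~\ref{lem:fill}(a) the scores are bounded uniformly in $\delta$. We can thus choose $\vartheta$ so that the last term of (\ref{eq:tau}) is at most $\eta$ in absolute value.

By (\ref{eq:W}), (\ref{eq:approx}) and Lemma~\ref{lem:review}(a), we then have $0\le\tau_i^k\le\bar\tau$ when $x_j^k=0$, and $-\bar\tau\le\tau_i^k\le0$ when $x_j^k=1$. Consequently, for all possible records,
\begin{equation}\label{eq:prob}
x_j^k+\theta_i\tau_i^k\in[0,1].
\end{equation}

\subsection*{B.2 Deviations in the control phase}

From now on Node $j$ follows the proposed strategy and Node $i$ uses an arbitrary one. The words of Node $j$ in a round do not depend on what it hears during that round. Its errors in a round are therefore independent of all words sent in that round.

A write of Node $i$ is \emph{blank} if $\prod\xi(a)=0$. For the analysis only, give a blank write the value of an independent fair coin, and any other write the value $\omega\prod\xi(a)$. By multilinearity, averaging $\widehat H$ over the errors gives the same result as averaging $H$ over these coins.

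The \emph{due value} of a write is the true record bit for a testimony, and the prescribed function of the earlier values for a gate. Let $\Phi_k$ be the event that some write of Node $i$ in round $k$ is blank or differs from its due value. Considering the first such write shows that
\begin{equation}\label{eq:blank}
\Pr(\text{some value in round $k$ differs from its due value})\ge\Pr(\Phi_k)/2 .
\end{equation}

Let $\mc I$ be the information consisting of all variables prior to round $k$, the state path and private randomization of Node $i$, the coins, and the lottery and signals of Node $i$ up to the end of the testimonies of round $k+1$. It determines the testimonies of Node $i$ in round $k+1$, and the bits written by Node $j$ in round $k$. Let $\Gamma(y\mid a)$ be the probability of hearing $y$ when $a$ is sent.

\begin{lemma}\label{lem:belief}
Let $\gamma>0$. If $r$ and then $g'$ are large enough, the following holds almost surely for $\delta$ close to $1$. In a sampled window of round $k$, let $a_i$ and $y$ be the words sent and heard by Node $i$.
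\begin{itemize}
\item[(a)] Given $\mc I$, the law of the word heard by Node $j$ is within a factor $e^{\pm\gamma}$ of $\Gamma(\cdot\mid a_i)$.
\item[(b)] Let $\lambda(a)=\Pr(\text{Node $j$ sent }a\mid\mc I)/\mu_j(a)$, for $a$ of the weight prescribed to Node $j$. For any two such words,
\[
\bigl|\log(\lambda(a')/\lambda(a))-2\Lambda\langle y,a'-a\rangle\bigr|\le\Lambda/2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Consider a write of a bit $X$ by Node $j$, and suppose first that the states in its windows are independent stationary copies. Identify the words $10$ and $01$ with their signs $\xi$. Given $X$ and $\omega$, the joint law of the signs $\xi_u$ and the heard words $y_u$ is
\begin{equation}\label{eq:parity}
\Bigl(1+\omega X\prod_{u=1}^{r+1}\xi_u\Bigr)\prod_{u=1}^{r+1}\mu_j(\xi_u)\,\Gamma(y_u\mid\xi_u),
\end{equation}
where $\mu_j$ is uniform for $u=r+1$. Let $\bar\xi_u$ be the mean of $\xi_u$ under the law proportional to $\mu_j(\xi_u)\Gamma(y_u\mid\xi_u)$. By Lemma~\ref{lem:fill}(a) and $\epsilon>0$, we have $|\bar\xi_u|\le\rho_*$ for some $\rho_*<1$ independent of $r$, $g'$ and $\delta$. Summing (\ref{eq:parity}) gives two facts.
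\begin{itemize}
\item[(i)] The likelihood of the heard words depends on $X$ only through a factor in $[1-\rho_*^r,1+\rho_*^r]$.
\item[(ii)] Given $X$ and the heard words, the law of $\xi_u$ is proportional to $\mu_j(\xi_u)\Gamma(y_u\mid\xi_u)$ times a factor in the same interval.
\end{itemize}

\emph{Step 1: the new testimonies reveal almost nothing.} By (\ref{eq:size}), they comprise $O(r)$ writes and $O(r^2)$ windows. Condition on everything up to the end of round $k$ and on the lottery. By (\ref{eq:mix}), the states of Node $j$ in these windows have a density within $(1\pm\iota(g'))^{O(r^2)}$ with respect to independent stationary copies. By (i), the likelihood of what Node $i$ hears there is within a factor
\[
(1\pm\rho_*^r)^{O(r)}\,(1\pm\iota(g'))^{O(r^2)}
\]
of a quantity that does not depend on round $k$. This factor is arbitrarily close to $1$ for large $r$ and then large $g'$. Let $\mc I^-$ be $\mc I$ without these signals. By Bayes' rule, the laws of the variables of round $k$ given $\mc I$ and given $\mc I^-$ differ by a factor arbitrarily close to $1$.

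\emph{Step 2: beliefs given $\mc I^-$.} The errors of Node $j$ in round $k$ are independent of $\mc I^-$, which proves (a). For (b), note that $\Gamma(y\mid a')/\Gamma(y\mid a)=e^{2\Lambda\langle y,a'-a\rangle}$ when $|a|=|a'|$.

For a data window, condition further on the states of Node $j$ in the active stages of all other windows of round $k$. This fixes its other words, so the other signals carry no further information. By the Markov property, the conditional density of the states in the window, relative to their stationary law, is proportional to a product of at most two transition densities across guard intervals. By (\ref{eq:g}), the odds of two words therefore differ from those given by $\mu_j(a)\Gamma(y\mid a)$ by a factor at most $e^{\Lambda/4}$. This bound is preserved when the extra conditioning is averaged out.

For a control window, condition instead on the active states outside its write. By (\ref{eq:mix}) and (ii), the corresponding factor is arbitrarily close to $1$. Together with Step 1, this proves (b).
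\end{proof}

We fix $\gamma$ so small that replacing $\Gamma(\cdot\mid a_i)$ by the law in (a) changes the mean of every test in (\ref{eq:H}) by at most $1/4$. This determines $r$ and $g'$.

Let $H_{i,w}^\circ$ be the value of (\ref{eq:H}) at the true records, and let $H_{i,w}^\circ=0$ for a gate. Let $\mc S$ denote the two complete state paths. In each window, the word sent by a node is independent of the errors with which it is heard. The windows are sampled afterwards. Hence (\ref{eq:test}) and (\ref{eq:center}) give, for any strategy of Node $i$,
\begin{equation}\label{eq:base}
\E[H_{i,w}^\circ\mid\mc S]=\E[H_{j,w}^\circ\mid\mc S]=0 .
\end{equation}

\begin{lemma}\label{lem:audit}
There is $\alpha_0>0$, independent of $\delta$, such that the audit of round $k$ satisfies $\E\widehat H_{i,w}\le-\alpha_0\Pr(\Phi_k)$. The expected cost of the control phase for Node $i$ is at least its value under compliance minus $(C/N)\Pr(\Phi_k)$.
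\end{lemma}

\begin{proof}
Fix a testimony, and apply Lemma~\ref{lem:belief} to the window it describes. By (\ref{eq:test}) and the choice of $\gamma$, a claim $z_i^{\rm s}\ne\bar a_i$ lowers the conditional mean of the first term of (\ref{eq:H}) by at least $1/2$.

For the second term, group the words in unordered pairs $a\sim a'$:
\[
\E[S_j^\circ(z,a)\mid\mc I]
=-\sum_{\{a,a'\}}2\sqrt{\lambda(a)\lambda(a')}\,
\cosh\bigl(\Lambda\langle z-y,a'-a\rangle-\varsigma_{a,a'}\bigr),
\]
where $|\varsigma_{a,a'}|\le\Lambda/4$ by Lemma~\ref{lem:belief}(b). The inner products are integers, so each hyperbolic cosine is smallest when its inner product is zero. If $z-y$ is not a constant vector, some inner product is nonzero, because the prescribed weight lies strictly between $0$ and $n$. Moreover $\sum_a\mu_j(a)\lambda(a)=1$, so $\lambda\ge e^{-(2\ell+1)\Lambda}$. The loss relative to $z=\bar y$ is then at least
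\[
2e^{-(2\ell+1)\Lambda}\bigl(\cosh(3\Lambda/4)-\cosh(\Lambda/4)\bigr).
\]
If $z-y$ is constant and $z\ne\bar y$, then $z=1^n$, which loses $1$ by the definition of $S_j$.

Thus, for some $\alpha_1>0$ and every write, the mean of $H_{i,w}-H_{i,w}^\circ$ is at most $-\alpha_1$ times the probability that the write differs from its due value. For gates this is immediate. Averaging over $w$ and using (\ref{eq:blank}) and (\ref{eq:base}) gives the first claim with $\alpha_0=\alpha_1/(2J)$.

Define the \emph{repair} of a word for quota $m$ by following the word until the quota forces the remaining actions. This operation is causal and leaves words of weight $m$ unchanged. A repaired word therefore costs on average at least as much as filling the window.

Repair the first $r$ words of each write for quota $1$, and replace the last word by the one that then gives the due value. Because of $\omega$, this last word is uniform and independent of the states. The resulting expected cost is at least that of compliance. Nothing is changed outside $\Phi_k$, and the control phase has weight $O(1/N)$. This proves the second claim.
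\end{proof}

\subsection*{B.3 Deviations in the data phase}

Fix a round, and let $X\in\{0,1\}$ be the value of the last write of Node $i$. In data window $\nu$, let $\kappa_\nu$ be its actual cost in the active stages. Let $\kappa_\nu^x$ be the cost of filling that window with quota $m_i(x)$, and let $\bar\kappa_\nu^x=\E\kappa_\nu^x$. These numbers lie in $[0,2\bar c/N]$, and $\sum_\nu\bar\kappa_\nu^x=K_i(x)$.

\begin{lemma}\label{lem:data}
For $\delta$ close to $1$,
\[
\E\Bigl[R_i-\vartheta\widehat{F_{x_i}}-\sum_\nu\kappa_\nu\Bigr]
\le\E\Bigl[K_i(X)+\eta-\sum_\nu\kappa_\nu^X\Bigr]-\frac\vartheta2\,\E\phi_X .
\]
\end{lemma}

\begin{proof}
Let $\tilde\kappa_\nu^x$ be the cost of the word repaired for quota $m_i(x)$. Write
\[
\tilde\kappa_\nu^x-\kappa_\nu^x=\varrho_\nu^x+D_\nu^x,
\]
where $\varrho_\nu^x$ is the conditional mean given everything before window $\nu$. Then $\varrho_\nu^x\ge0$ by optimality of the filling rule, and the $D_\nu^x$ are martingale differences of size $O(1/N)$. Put
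\[
G=\sum_\nu(\kappa_\nu^X-\kappa_\nu+D_\nu^X)=\sum_\nu(\tilde\kappa_\nu^X-\kappa_\nu-\varrho_\nu^X),
\qquad Y=\bar R-K_i(X)-\eta+G .
\]
By (\ref{eq:test}), $\E\widehat{F_{x_i}}\ge\E\phi_X$. It therefore suffices to prove $\E Y\le o(1)\,\E\phi_X$ as $N\to\infty$, uniformly in the strategy.

A term of $G$ is nonpositive if the word has weight $m_i(X)$, and at most $2\bar c/N$ otherwise. Hence
\begin{equation}\label{eq:G1}
G\le2\bar c\,\phi_X .
\end{equation}
If $\phi_X>0$, let $\nu_0$ be the first window with another weight, and put
\[
Z=\frac{4\bar c}N+\sum_{x=0}^1\Bigl|\sum_{\nu>\nu_0}(\kappa_\nu^x-\bar\kappa_\nu^x+D_\nu^x)\Bigr| .
\]
The terms of $G$ with $\nu\le\nu_0$ sum to at most $2\bar c/N$. Since $\kappa_\nu\ge0$, we get
\begin{equation}\label{eq:G2}
G\le K_i(X)+Z .
\end{equation}
Let $X'=1-X$. We have $\kappa_\nu\ge\kappa_\nu^{X'}+D_\nu^{X'}$ if the word has weight $m_i(X')$, and the same inequality up to $2\bar c/N$ otherwise. Also $\sum_{\nu<\nu_0}\bar\kappa_\nu^{X'}\le2\bar c\,\phi_{X'}$, because the words before $\nu_0$ have weight $m_i(X)$. Therefore
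\begin{equation}\label{eq:G3}
G\le K_i(X)-K_i(X')+4\bar c\,\phi_{X'}+Z .
\end{equation}

Consider the maximum in Lemma~\ref{lem:review}(c). If it is attained by the term for $X$, then $Y\le0$ by (\ref{eq:G1}). This is the case whenever $\phi_X\le\eta/L$. If it is attained by $\eta/2$ or by the term for $X'$, then $Y\le Z$ by (\ref{eq:G2}) or (\ref{eq:G3}). Thus $Y\le Z\,\one\{\phi_X>\eta/L\}$.

Condition on everything up to the end of window $\nu_0$. By (\ref{eq:mix}), the sum $\sum_{\nu>\nu_0}(\kappa_\nu^x-\bar\kappa_\nu^x)$ has conditional mean $O(1/N)$, and its Doob martingale has increments $O(1/N)$. The Azuma--Hoeffding inequality shows that $Z>N^{-1/3}$ has conditional probability at most $Ce^{-N^{1/3}/C}$. Moreover $Z\le C$ and $\Pr(\phi_X>0)\le N\,\E\phi_X$. Hence
\[
\E Y\le\Bigl(\frac L\eta N^{-1/3}+CNe^{-N^{1/3}/C}\Bigr)\E\phi_X . \qedhere
\]
\end{proof}

\subsection*{B.4 Correlation between modes and channels}

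Since the channels have memory, Node $i$ might gain by making the modes depend on the states. The next lemma shows that this requires the deviations penalized above. Let $X^k$ be the value of its last write in round $k$, and set
\[
d_k=\Pr(\Phi_k)+\E\phi_{X^k},\qquad \mathbf m_k=\E[(X^k,x_j^k)\mid\mc S],
\]
where $\phi$ refers to round $k$.

\begin{lemma}\label{lem:modes}
There are deterministic $\bar{\mathbf m}_k\in[0,1]^2$ such that $\E\|\mathbf m_k-\bar{\mathbf m}_k\|_\infty\le C\sum_{k'\le k}d_{k'}$.
\end{lemma}

\begin{proof}
Define $\Psi$ on $\{0,1\}^2$ by
\[
\Psi_j(x)=x_j+\theta_i\bigl(W_i(x_j)-P_i(x_j)+K_i(x_i)\bigr),
\]
and symmetrically for $\Psi_i$. Each component is a function of $x_1$ plus a function of $x_2$, so $\Psi$ extends to an affine map. The bounds that gave (\ref{eq:prob}) show that it maps $[0,1]^2$ into itself. The absolute values of the two slopes of each component thus sum to at most $1$, and $\Psi$ is nonexpansive for $\|\cdot\|_\infty$. Put $\bar{\mathbf m}_k=\Psi^k(x^0)$. Since $X^0=x_i^0$ outside $\Phi_0$, it suffices to prove
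\begin{equation}\label{eq:rec}
\E\|\mathbf m_{k+1}-\Psi(\mathbf m_k)\|_\infty\le C(d_k+d_{k+1}).
\end{equation}

For Node $j$, (\ref{eq:prob}) gives $\E[x_j^{k+1}\mid\mc S]=\E[x_j^k+\theta_i\tau_i^k\mid\mc S]$. Average (\ref{eq:tau}) over the errors of Node $j$ in round $k$ and the reviewed windows. By Lemma~\ref{lem:review}(b) and (\ref{eq:test}), the terms $R_i-\vartheta\widehat{F_{x_i}}$ contribute $K_i(X^k)+\eta+O(\phi_{X^k})$. The function $H_{i,w}$ is bounded and equals $H_{i,w}^\circ$ outside $\Phi_k$. With (\ref{eq:base}), this proves (\ref{eq:rec}) for the component of Node $j$.

For Node $i$, call \emph{nominal} the values for round $k$ obtained from truthful testimonies and correct gates. They are determined at the start of round $k$. Let $p$ be the threshold $x_i^k+\theta_j\tau_j^k$ computed from the signals actually heard by Node $i$ and from these nominal values. Outside $\Phi_k\cup\Phi_{k+1}$, the nominal mode is $X^k$ and $X^{k+1}=\one\{V_i<p\}$. Also $p\in[0,1]$ by (\ref{eq:prob}).

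The errors of Node $i$ in round $k$ are independent of $\mc S$, of the nominal values, and of the words of Node $j$ in that round. Averaging over them, the review of the complying Node $j$ contributes $K_j(x_j^k)+\eta$, the term $\widehat{F_{x_j}}$ contributes $0$, and the audit contributes $H_{j,w}^\circ$. By (\ref{eq:base}), $\E[p\mid\mc S]$ equals $\Psi_i(\mathbf m_k)$ up to $C\Pr(\Phi_k\mid\mc S)$. This completes the proof of (\ref{eq:rec}).
\end{proof}

\subsection*{B.5 End of the proofs}

\begin{proof}[Proof of Proposition \ref{prop:eq}]
Let $u^k$ be the normalized utility of Node $i$ in round $k$, so that $U_i=(1-\beta)\sum_k\beta^k\E u^k$. By (\ref{eq:mode}) and (\ref{eq:prob}),
\[
\beta\,\E W_i(x_j^{k+1})=\beta\,\E W_i(x_j^k)+(1-\beta)\,\E\tau_i^k .
\]
Telescoping gives, for any strategy of Node $i$,
\begin{equation}\label{eq:tel}
U_i-W_i(x_j^0)=(1-\beta)\sum_{k\ge0}\beta^k\,\E\bigl[u^k+\tau_i^k-W_i(x_j^k)\bigr].
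\end{equation}

For fixed modes $x$, consider the utility of Node $i$ in the data phase of round $k$ when both nodes fill their windows according to $x$. Let $h_k(x)$ be its conditional mean given the states just before that phase, minus its stationary mean. This is an affine function of $x$. Its coefficients are functions of $\mc S$, have mean zero, and are $O(1/N)$ by (\ref{eq:mix}). Lemma~\ref{lem:modes} therefore gives
\[
\bigl|\E h_k(X^k,x_j^k)\bigr|=\bigl|\E[h_k(\mathbf m_k)-h_k(\bar{\mathbf m}_k)]\bigr|\le\frac CN\sum_{k'\le k}d_{k'} .
\]
The expected benefit of Node $i$ in the control phase does not depend on its strategy, because of the signs $\omega$. Forwarding in a guard interval only adds cost. Substituting (\ref{eq:tau}) and applying Lemmas~\ref{lem:audit} and~\ref{lem:data}, we obtain
\[
\E\bigl[u^k+\tau_i^k-W_i(x_j^k)\bigr]
\le\E h_k(X^k,x_j^k)+\Bigl(\frac CN-\vartheta\alpha_0\Bigr)\Pr(\Phi_k)-\frac\vartheta2\,\E\phi_{X^k}.
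\]
Let $\alpha_2=\vartheta\min\{\alpha_0,1/2\}$. Summing in (\ref{eq:tel}) yields
\begin{equation}\label{eq:final}
U_i-W_i(x_j^0)\le-(1-\beta)\Bigl(\alpha_2-\frac{C}{N(1-\beta)}\Bigr)\sum_{k\ge0}\beta^kd_k .
\end{equation}
As $\delta\to1$, we have $N\to\infty$ and $\beta\to\beta_0<1$, so the factor in large parentheses is eventually positive. Thus $U_i\le W_i(x_j^0)$, with strict inequality if some $d_k$ is positive.

Suppose all $d_k$ vanish. Then the audits, the terms $\widehat{F_{x_i}}$ and the terms $h_k(X^k,x_j^k)$ have mean zero, and $\bar R=K_i(X^k)+\eta$. By (\ref{eq:tel}), $W_i(x_j^0)-U_i$ is exactly the expected discounted cost of forwarding in guard intervals, plus the expected discounted excess of the actual costs over the filling rule in the windows to be filled. Both vanish under the proposed strategy, which is therefore a best reply with utility $W_i(x_j^0)$.

Finally, let the states be i.i.d.\ with atomless costs. Whenever the quota allows both actions, the filling rule compares the current cost with a constant that depends only on the number of remaining stages and the remaining quota. Ties have probability zero. A best reply must have all $d_k=0$, drop in guard intervals, and follow the filling rule almost surely. By induction on the stages, it produces the same actions as the proposed strategy. The equilibrium is strict.
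\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let the lottery choose $x^0$. By Proposition~\ref{prop:eq}, for $\delta$ close to $1$, every point of the rectangle $\prod_i[W_i(0),W_i(1)]$ is the utility of a pure equilibrium, which is strict in the i.i.d.\ atomless case. This rectangle does not depend on $\delta$ and contains $v$ in its interior. Finitely many such rectangles cover $\mc K$, which gives $\delta_0$.

A compact convex set with nonempty interior is a Hausdorff limit of compact subsets of its interior. The last assertion then follows from Proposition~\ref{prop:outer}.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{FH} M. F\'elegyh\'azi, J.-P. Hubaux, Game theory in wireless networks: a tutorial, EPFL technical report (2006).
\bibitem{BLR} S. Berri, S. Lasaulce, M.S. Radjef, Efficient packet transmission in wireless ad hoc networks with partially informed nodes, arXiv:2012.01517.
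\bibitem{Pic} M. Piccione, The repeated prisoner's dilemma with imperfect private monitoring, J. Econ. Theory 102 (2002).
\bibitem{EV} J.C. Ely, J. V\"alim\"aki, A robust folk theorem for the prisoner's dilemma, J. Econ. Theory 102 (2002).
\bibitem{HO} J. H\"orner, W. Olszewski, The folk theorem for games with private almost-perfect monitoring, Econometrica 74 (2006).
\bibitem{Mat04} H. Matsushima, Repeated games with private monitoring: two players, Econometrica 72 (2004).
\bibitem{Sug} T. Sugaya, Folk theorem in repeated games with private monitoring, Rev. Econ. Stud. 89 (2022).
\bibitem{BMM} V. Bhaskar, G.J. Mailath, S. Morris, Purification in the infinitely-repeated prisoners' dilemma, Rev. Econ. Dyn. 11 (2008).
\bibitem{Hel} Y. Heller, Instability of belief-free equilibria, J. Econ. Theory 168 (2017).
\bibitem{MO} G.J. Mailath, W. Olszewski, Folk theorems with bounded recall under (almost) perfect monitoring, Games Econ. Behav. 71 (2011).
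\bibitem{MOP} R. McLean, I. Obara, A. Postlewaite, Uniformly strict equilibrium for repeated games with private monitoring and communication, arXiv:2311.12242.
\bibitem{Mat91} H. Matsushima, On the theory of repeated games with private information. Part I: anti-folk theorem without communication, Econ. Lett. 35 (1991).
\bibitem{ET} J.F. Escobar, J. Toikka, Efficiency in games with Markovian private information, Econometrica 81 (2013).
\bibitem{HTV} J. H\"orner, S. Takahashi, N. Vieille, Truthful equilibria in dynamic Bayesian games, Econometrica 83 (2015).
\bibitem{EL} J.F. Escobar, G. Llanes, Cooperation dynamics in repeated games of adverse selection, J. Econ. Theory 176 (2018).
\bibitem{JS} M.O. Jackson, H.F. Sonnenschein, Overcoming incentive constraints by linking decisions, Econometrica 75 (2007).
\bibitem{KM} M. Kandori, H. Matsushima, Private observation, communication and collusion, Econometrica 66 (1998).
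\bibitem{MRZ} N. Miller, P. Resnick, R. Zeckhauser, Eliciting informative feedback: the peer-prediction method, Manag. Sci. 51 (2005).
\bibitem{Rah} D. Rahman, But who will monitor the monitor?, Am. Econ. Rev. 102 (2012).
\bibitem{Wyn} A.D. Wyner, The wire-tap channel, Bell Syst. Tech. J. 54 (1975).
\bibitem{AM} P.D. Azar, S. Micali, Super-efficient rational proofs, Proc. ACM Conference on Electronic Commerce (2013).
\end{thebibliography}

\end{document}
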